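# The Price of Anonymity in Symmetric Cost-Sharing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known linear program gives the distribution rule with the best price of anarchy over all cost-sharing games. We determine how far its guarantee for pure Nash equilibria can be improved when the $n$ agents have the same action set. Fix $d>1$. For every nondecreasing resource cost $c$ with $c(j)/j^d$ nonincreasing, we find the optimal price of anarchy up to factors depending only on $d$. We do so both for anonymous rules and for nonanonymous rules that always admit a pure equilibrium. The largest ratio between the two optima is $\Theta((\log n)^{1-1/d})$. For the start-up cost $c(j)=1+(j/q)^d$ with $n\ge q\ln q$ and $q\to\infty$, the linear program's guarantee is of order $q$. On symmetric games, the optimum is $(1+o(1))\,\Gamma(d)^{1/d}(\ln q)^{1-1/d}$ for anonymous rules and bounded for nonanonymous rules.

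## I. Introduction

One way to coordinate a multiagent system is to assign local cost functions under which every equilibrium is efficient. Chandan, Paccagnan and Marden [1] optimize this design for cost-sharing problems. Their distribution rules are anonymous, meaning that the charge for a resource depends on how many agents use it but not on which ones. A footnote in [1] suggests that nonanonymous charges are no better in the worst case.

That worst case ranges over arbitrary action sets. Many engineered systems, such as a fleet of identical vehicles, consist of agents with the same options. In congestion games with nondecreasing charges, this symmetry is known not to help as the number of agents grows [5], [6].

The model of [1], however, also allows economies of scale and charges that fall with the load. We show that symmetry can then improve the optimal guarantee exponentially. We also show that, although the agents are identical, telling them apart can improve it by a further unbounded factor, and we find the exact order of that factor.

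### A. Problem Formulation

There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and finitely many resources $r$ with values $v_r\ge0$. Agent $i$ selects a set of resources $a_i\in\mathcal A_i$. The game is *symmetric* if $\mathcal A_1=\dots=\mathcal A_n$. Let $S_r(a)$ be the set of users of $r$, and let $|a|_r=|S_r(a)|$ be its load. The system cost is
$$C(a)=\sum_r v_r\,c(|a|_r),$$
where $c(0)=0$ and $c(j)>0$ for $j\in N$.

An *anonymous rule* is a function $F:N\to\mathbb R_{\ge0}$. In the notation of [1], $F(j)=c(j)f(j)$. A *nonanonymous rule* specifies $F_i(S)\ge0$ for all $i\in S\subseteq N$. The agents' costs are, respectively,
$$J_i(a)=\sum_{r\in a_i}v_rF(|a|_r)\qquad\text{and}\qquad J_i(a)=\sum_{r\in a_i}v_rF_i(S_r(a)).$$
A rule may depend on $c$ and $n$, but not on the game. As in [1], it need not be budget-balanced.

"Equilibrium" means pure Nash equilibrium. A rule is *stable* if every symmetric game has an equilibrium under it. Anonymous rules are stable by Rosenthal's theorem [13].

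**Definition 1.** The price of anarchy of a rule over a class of games is the least $P\ge1$ such that $C(a)\le P\,C(b)$ for every game in the class, equilibrium $a$ and allocation $b$. It is $\infty$ if there is no such $P$. We denote its infimum by

- $P_{\rm all}$, for anonymous rules over all games;
- $P_{\rm an}$, for anonymous rules over symmetric games;
- $P_{\rm id}$, for stable nonanonymous rules over symmetric games.

Thus $P_{\rm id}\le P_{\rm an}\le P_{\rm all}$, and $P_{\rm all}$ is the quantity computed in [1]. (Games of zero optimal cost, excluded there, change nothing: add a common resource of small value to all actions.) We call $P_{\rm an}/P_{\rm id}$ the *price of anonymity*.

For $d>1$, let $\mathcal C_d$ be the class of nondecreasing costs with $c(j)/j^d$ nonincreasing on $N$. It includes nondecreasing concave costs and polynomials of degree at most $d$ with nonnegative coefficients. Constants hidden in $O$, $\Omega$ and $\asymp$ depend only on $d$ unless indicated.

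### B. Our Contributions

Write $A(j)=c(j)/j$ for the average cost, and let $A_*=A(k_*)$ be its minimum on $N$. For $g\in N$, put
$$\bar A(g)=\frac1g\sum_{k=1}^gA(k),\qquad K(g)=\max_{g\le j\le k\le n}\frac{A(j)}{A(k)}.$$
The number $K(g)$ measures the economies of scale that remain above load $g$. Define
$$\kappa_{\rm id}=\min_{g\in N}\max\Big\{\frac{A(g)}{A_*},K(g)\Big\},\qquad 
\kappa_{\rm an}=\min\Big\{\frac{A(n)}{A_*},\ \min_{g\in N}\max\Big\{\frac{\bar A(g)}{A_*},K(g)\Big\}\Big\}.$$

Our results are as follows.

- For every $c\in\mathcal C_d$, we have $P_{\rm all}\asymp K(1)$, $P_{\rm an}\asymp\kappa_{\rm an}$ and $P_{\rm id}\asymp\kappa_{\rm id}$ (Theorems 2 and 3). All upper bounds come from explicit rules.
- The largest price of anonymity over $\mathcal C_d$ is of order $(\ln n)^{1-1/d}$ (Corollary 1).
- The worst optimal guarantee over $\mathcal C_d$ drops from order $n$ to order $n^{(d-1)/(d+1)}$ on symmetric games (Corollary 2).
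- For $c(j)=1+(j/q)^d$ with $n\ge q\ln q$ and $q\to\infty$, we find $P_{\rm an}$ with its leading constant. The rule that attains it keeps its guarantee whenever each agent's action set is shared by at least $q$ agents (Theorem 4).

### C. Related Works

The linear programming method of [1], [2] was extended to local taxes in [3]. Those programs are tight over all games. For convex system costs, Paccagnan and Gairing [4] show that instance-dependent taxes attain the best polynomial-time ratio, which is expressed through the Poisson distribution. Convex costs have $K(1)=1$, so the effects studied here do not arise for them.

Christodoulou and Koutsoupias [5] analyze symmetric games by averaging deviations to all optimal actions, and we use this device. Their lower bound, and those of [6], [7], show that symmetric games are asymptotically as bad as general ones for the nondecreasing charges they consider. Our upper bounds for anonymous rules also use deviations to other agents' *equilibrium* actions. After averaging, these carry information only when the charge decreases somewhere.

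The closest result for start-up costs is due to Emek, Kutten, Lavi and Shi [8]. They obtain a price of anarchy of order $q$ for general action sets and prove that no budget-balanced rule does better. Nonanonymous protocols are known to help in undirected network design with constant edge costs [9]. Protocols that know the network achieve constant guarantees in symmetric games on acyclic graphs with concave costs [10]. Our rules know no such structure, and the common action set is an arbitrary set system.

Three further ideas are borrowed. Aggregating demands to amortize a start-up cost appears in [11]. The random partition in Lemma 1 is the Blackwell–MacQueen urn, or Chinese restaurant process [12]. Hiding a coordinated optimum among actions that look independent recalls the partition systems of Feige used in [4].

### D. An illustration of our main result

Let $c(j)=1+(j/q)^2$ for $j\ge1$, with $q$ large and $n\ge q\ln q$. A resource is used most efficiently by about $q$ agents. Theorem 4 gives the following values.

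| Games | Rule | Price of anarchy |
|---|---|---|
| All | Optimal rule of [1] | $\Theta(q)$ |
| Symmetric | Shapley value or marginal contribution | $\Omega(q)$ |
| Symmetric | Best anonymous rule | $(1+o(1))\sqrt{\ln q}$ |
| Symmetric | Best stable nonanonymous rule | $\Theta(1)$ |

Informally, a nonanonymous rule can form teams of $q$ agents. An anonymous rule can only reward imitation, which behaves like forming teams of random, nearly geometric sizes. Weak imitation leaves too many small teams, and strong imitation overloads resources.

## II. Characterizing the Price of Anarchy

We first describe the price of anarchy of a fixed anonymous rule on symmetric games. This section needs no growth assumption on $c$.

Set $F(0)=0$. For $j\in\{0,\dots,n\}$ and real $l$, define
$$u(j)=\tfrac jnF(j)+\big(1-\tfrac jn\big)F(j+1),\qquad D(j,l)=jF(j)-l\,u(j).$$
The value of $F(n+1)$ is irrelevant. Note that
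$$D(j,j)=j\big(1-\tfrac jn\big)\big(F(j)-F(j+1)\big).$$

**Theorem 1.** *An anonymous rule $F$ has price of anarchy at most $P<\infty$ over symmetric games if and only if there are $\lambda,\eta\ge0$ with*
$$c(j)\le P\,c(l)+\lambda D(j,l)+\eta D(j,j)\qquad\text{for all }j,l\in\{0,\dots,n\}.\tag{1}$$
*One may take $\eta=0$ if $F$ is nondecreasing, or if the bound $P$ holds over all games.*

*Proof.* Let $a$ be an equilibrium of a symmetric game and $b$ any allocation. Write $j_r=|a|_r$ and $l_r=|b|_r$. An agent who deviates to an action containing $r$ pays $v_rF(j_r)$ for it if she already uses $r$, and $v_rF(j_r+1)$ otherwise. Hence
$$\sum_rv_rD(j_r,l_r)=\frac1n\sum_{i,k\in N}\big[J_i(a)-J_i(b_k,a_{-i})\big]\le0.\tag{2}$$
Taking $b=a$ gives $\sum_rv_rD(j_r,j_r)\le0$. Summing (1) with weights $v_r$ now yields $C(a)\le P\,C(b)$.

Conversely, suppose that the price of anarchy is at most $P$. Let weights $\theta(j,l)\ge0$ satisfy
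$$\sum_{j,l}\theta(j,l)D(j,l)\le0,\qquad\sum_{j,l}\theta(j,l)D(j,j)\le0.\tag{3}$$
Lemma 2, in the Appendix, gives a symmetric game showing that $\sum\theta(j,l)[c(j)-Pc(l)]\le0$. Farkas' lemma then gives (1).

If $F$ is nondecreasing, then $D(j,j)\le0$ and the last term of (1) can be dropped. If the bound holds over all games, Lemma 2 needs only the first condition in (3), so Farkas' lemma gives (1) with $\eta=0$. ∎

The constraint $(j,l)=(n,0)$ forces $\lambda>0$. We may therefore put $\nu=\eta/\lambda$, the relative weight of imitation.

**Definition 2.** Partition $N$ at random as follows. For $t=0,\dots,n-1$, agent $t+1$ starts a new block with probability $n/(n+\nu t)$. Otherwise she joins the block of a uniformly chosen earlier agent. Let $Z$ be the size of the block of a uniformly chosen agent, and put $w_k=\Pr(Z=k)$. Mark each block independently with probability $p$, and let $X_p$ be the number of agents in marked blocks.

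The next lemma eliminates $F$ from (1), leaving only the parameter $\nu$.

**Lemma 1.** *If (1) holds and $\nu=\eta/\lambda$, then*
$$\mathbb E\,c(X_p)\le P\,np\,A(k)\quad(k\in N,\ 0\le np\le k),\qquad \mathbb E\,A(Z)\le PA_*.\tag{4}$$
*Moreover, $\operatorname{Var}X_p\le np(1+\nu)$, and*
$$w_1=\frac n{n+\nu(n-1)},\qquad w_{k+1}=\frac{\nu(n-k)}{\nu(n-k)+n-\nu}\,w_k\quad(1\le k<n).\tag{5}$$

*Proof.* Put $x=np$. If $h$ of the first $t$ agents are marked, the next is marked with probability $(x+\nu h)/(n+\nu t)$. So $X_p$ has law
$$\pi(j)=\binom nj\frac{\prod_{t=0}^{j-1}(x+\nu t)\prod_{t=0}^{n-j-1}(n-x+\nu t)}{\prod_{t=0}^{n-1}(n+\nu t)}.$$
For $0\le j<n$, this gives
$$\pi(j+1)(j+1)\big(n-x+\nu(n-j-1)\big)=\pi(j)(n-j)(x+\nu j).\tag{6}$$
On the other hand,
$$n\big[D(j,x)+\nu D(j,j)\big]=j\big(n-x+\nu(n-j)\big)F(j)-(n-j)(x+\nu j)F(j+1).$$
By (6), the mean of this expression under $\pi$ telescopes to zero.

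Now average (1) over $j\sim\pi$ and an independent $l$ that equals $k$ with probability $x/k$ and $0$ otherwise. Since $D$ is affine in $l$, we obtain the first inequality in (4).

For $k\ge1$, the expected number of blocks of size $k$ is $nw_k/k$. Hence $\pi(k)/x\to w_k/k$ as $x\to0$. Dividing by $x$ and passing to the limit gives the second inequality in (4) from the first, applied with $k_*$. The same limit gives (5) from (6) and the formula for $\pi(1)$.

Finally, two distinct agents share a block with probability $\nu/(n+\nu)$. This follows by induction from
$$\frac{\nu}{n+\nu t}\Big(1+\frac{(t-1)\nu}{n+\nu}\Big)=\frac\nu{n+\nu}.$$
So $\mathbb EZ\le1+\nu$, and $\operatorname{Var}X_p=p(1-p)\,n\,\mathbb EZ\le np(1+\nu)$. ∎

## III. Optimizing the Price of Anarchy

**Standing Assumptions.** From now on $c\in\mathcal C_d$. Equivalently,
$$\frac jkA(j)\le A(k)\le\Big(\frac kj\Big)^{d-1}A(j)\qquad(1\le j\le k\le n).\tag{7}$$

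Our rules use a monotone envelope of the average cost. For a given $g\in N$ and integers $y\ge0$, let
$$H(y)=\max\{A(k):k\in N,\ g\le k\le\max(y,g)\},\qquad M_g=\max\Big\{\frac{A(g)}{A_*},K(g)\Big\}.$$
Lemma 3, in the Appendix, collects its elementary properties.

**Theorem 2 (Anonymous rules).** *For every $c\in\mathcal C_d$, we have $P_{\rm all}\asymp K(1)$ and $P_{\rm an}\asymp\kappa_{\rm an}$. Every nondecreasing $F$ has price of anarchy $\Omega(K(1))$ even over symmetric games.*

*Proof.* **Lower bounds.** Suppose that (1) holds, and let $\nu=\eta/\lambda$.

If $\nu\ge n$, then $w_k$ is nondecreasing by (5), so $\Pr(Z\ge n/2)\ge1/2$. By (4) and (7),
$$A(n)/A_*\le2^dP.\tag{8}$$

If $\nu<n$, put $g=\lfloor\nu\rfloor+1\in N$, so that $1+\nu\le2g$. By (5), $w_1\ge1/(1+\nu)$, and $w_{k+1}\ge w_k\,\nu/(1+\nu)$ for $1\le k\le\nu$. Thus $w_k\ge1/(2eg)$ for all $k\le g$, and (4) gives
$$\bar A(g)/A_*\le2eP.\tag{9}$$
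For $g\le j\le k\le n$, take $p=j/n$. Then $X_p$ has mean $j$ and variance at most $2j^2$. The second-moment bound in Lemma 4 and (4) give $c(j)/(12\cdot4^d)\le PjA(k)$. Therefore $K(g)\le12\cdot4^dP$.

In both cases $P=\Omega(\kappa_{\rm an})$. When $\eta=0$ we have $g=1$, so $P=\Omega(K(1))$. Theorem 1 now gives all the claimed lower bounds.

**Upper bound on $P_{\rm all}$.** Take $g=1$ and $F=H$, and note that $M_1=K(1)$. At an equilibrium, put $W=\sum_rv_rj_rH(j_r)\ge C(a)$. Sum the conditions for agent $i$ not to deviate to $b_i$, and apply Lemma 3(a), (c) with $\beta=2^d$:
$$W\le\sum_rv_rl_rH(j_r+1)\le2^{d-1}\sum_rv_rl_rH(j_r)\le\tfrac12W+O(K(1))\,C(b).$$

**The bound $P_{\rm an}\le A(n)/A_*$.** Let $F$ be strictly decreasing on $N$ with values in $[1,1+\varepsilon]$. Then $D(j,j)>0$ for $0<j<n$, while $D(0,0)=D(n,n)=0$. By (2) with $b=a$, every resource of positive value has equilibrium load $0$ or $n$.

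Let $V$ be the least total value of an action. Each equilibrium action has value at most $(1+\varepsilon)V$, so $C(a)\le(1+\varepsilon)Vc(n)$. Every allocation costs at least $nVA_*$. Let $\varepsilon\to0$.

**The remaining bound on $P_{\rm an}$.** Fix $g$ and let $M=\max\{\bar A(g)/A_*,K(g)\}$. By (7),
$$\bar A(g)\ge \frac{A(g)}g\sum_{k\le g}(k/g)^{d-1}\ge\frac{A(g)}d,$$
so $M_g\le dM$. For $j\ge1$, define
$$\nu=\frac g{2^{d+1}},\qquad L(j)=\frac2\nu\sum_{j\le k<g/2}A(k),\qquad F(j)=H(j)+L(j).$$

We have $\nu(H(j+1)-H(j))\le H(j)/2$. Indeed, the difference vanishes for $j<g$. For $j\ge g$, Lemma 3(a) bounds it by $((1+1/j)^d-1)H(j)\le2^dH(j)/j$.

The quantity $\nu j(1-j/n)(L(j)-L(j+1))$ is at least $c(j)$ for $1\le j<g/2$, and it is zero for $j\ge g/2$. In the latter range, Lemma 3(b) gives $c(j)\le\max(j,g)H(j)\le2jH(j)$. Hence, for all $j\in\{0,\dots,n\}$,
$$jF(j)+\nu D(j,j)\ge\tfrac12jH(j)+c(j)\mathbf 1_{\{j<g/2\}}\ge\tfrac14jH(j)+\tfrac18c(j).$$

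Next, $L$ is nonincreasing and $L(1)\le2^{d+2}\bar A(g)\le2^{d+2}MA_*$. Using $lA_*\le c(l)$ and Lemma 3(a), (c) with $\beta=2^{d+1}$, we get
$$l\,u(j)\le l\,L(1)+2^{d-1}l\,H(j)\le\tfrac14jH(j)+O(M)\,c(l).$$
Subtracting this from the previous display proves (1) with $\lambda=8$, $\eta=8\nu$ and $P=O(M)$. ∎

Nonanonymous rules replace the running mean $\bar A(g)$ by $A(g)$, and up to constant factors they can do no more.

**Theorem 3 (Nonanonymous rules).** *For every $c\in\mathcal C_d$, we have $P_{\rm id}\asymp\kappa_{\rm id}$.*

*Proof.* **Upper bound.** Fix $g$. Divide $N$ into $m=\lceil n/g\rceil$ teams of at most $g$ agents, each with a leader. Note that $gm\le2n$.

For a leader, let $F_i(S)=H(gt)$, where $t$ is the number of leaders in $S$. For any other agent, let $F_i(S)=0$ if her leader is in $S$, and $F_i(S)=1$ otherwise.

The leaders play a congestion game that the others do not affect. Each other agent can obtain cost zero by copying her leader. Thus the rule is stable, and nonleaders have cost zero at every equilibrium $a$.

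Let $y_r$ be $g$ times the number of leaders using $r$ in $a$. Then $|a|_r\le y_r$ whenever $v_r>0$. By Lemma 3(b),
$$C(a)\le W:=\sum_rv_ry_rH(y_r)=g\sum_{i\text{ leader}}J_i(a).$$
Average each leader's equilibrium conditions over the deviations $b_1,\dots,b_n$, and apply Lemma 3(a), (c) with $\beta=2^{d+1}$:
$$W\le\frac{gm}n\sum_rv_rl_rH(y_r+g)\le2^d\sum_rv_rl_rH(y_r)\le\tfrac12W+O(M_g)\,C(b).$$
Minimizing over $g$ gives $P_{\rm id}=O(\kappa_{\rm id})$.

**Lower bound.** Consider a stable rule with price of anarchy $P<\infty$. Let $g$ be the largest element of $N$ with $A(g)\le4PA_*$. Fix $g\le j\le k\le n$. It suffices to show that $A(j)/A(k)=O(P)$.

We use symmetric games whose actions have labels $1,\dots,2n$. There is one resource for each set $U$ of labels, and it belongs to action $s$ exactly when $s\in U$. Such a game is specified by the measure $v$ that assigns values to these sets. If an allocation uses only labels in a set $I$, then $C$ and every $J_i$ depend only on the image of $v$ under $U\mapsto U\cap I$. The mass of the empty set is irrelevant.

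Let $U_p$ contain each label independently with probability $p=j/n$, and let $\delta$ denote a unit point mass. Consider the game
$$v=\frac1{nA_*}\sum_{s=1}^{2n}\delta_{\{s\}}+\frac1{jA(k)}\operatorname{Law}(U_p).$$
By stability it has an equilibrium $a$. Choose a set $I$ of $n$ labels containing those used by $a$, and let $I'$ be its complement.

We now coordinate the unused actions. Let $T_*$ be a uniform $k_*$-subset of $I'$. Independently of $U_p$, let $T$ be a uniform $k$-subset of $I'$ with probability $j/k$, and empty otherwise. Put
$$v'=\frac1{nA_*}\sum_{s\in I}\delta_{\{s\}}+\frac1{c(k_*)}\operatorname{Law}(T_*)+\frac1{jA(k)}\operatorname{Law}\big((U_p\cap I)\cup T\big).$$
For each $s\in I'$,
$$\frac{\Pr(s\in T_*)}{c(k_*)}=\frac1{nA_*},\qquad\Pr(s\in T)=p.$$
So $v$ and $v'$ have the same image on subsets of $I\cup\{s\}$, apart from the empty set. A unilateral deviation uses at most one label of $I'$. Hence $a$ is also an equilibrium of $v'$.

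In $v'$, assigning distinct labels of $I'$ to the agents costs
$$\frac{c(k_*)}{c(k_*)}+\frac{(j/k)\,c(k)}{jA(k)}=2.$$
Let $z_i$ be the number of agents whose action in $a$ equals $a_i$, and let $X$ count the agents whose label in $a$ lies in $U_p$. Then
$$C(a)=\frac1{nA_*}\sum_{i\in N}A(z_i)+\frac{\mathbb E\,c(X)}{jA(k)}\le2P.\tag{10}$$
By (10) and the choice of $g$, at most $n/2$ agents have $z_i>g$.

Let $Y\le X$ count only the agents with $z_i\le g$. It is a sum of independent variables with values in $[0,g]$, and $\mathbb EY\ge j/2$. Thus $\operatorname{Var}Y\le g\,\mathbb EY\le2(\mathbb EY)^2$. Lemma 4 and (10) give $A(j)/A(k)\le24\cdot4^dP$. ∎

The lower bound uses only that $J_i(a)$ is determined by the numbers $\sum_{r:S_r(a)=S}v_r$ for $\emptyset\ne S\subseteq N$. It therefore holds for every stable design of that form, even one that is not additive over resources.

**Corollary 1 (Price of anonymity).**
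$$\sup_{c\in\mathcal C_d}\frac{P_{\rm an}}{P_{\rm id}}\asymp(\ln n)^{1-1/d}.$$

*Proof.* Let $g$ attain $\kappa_{\rm id}$, and put $\tau=\lceil(\ln n)^{1/d}\rceil$. If $\tau g>n$, then $A(n)\le\tau^{d-1}A(g)$. Otherwise $K(\tau g)\le K(g)$, and applying (7) separately below and above $g$ gives
$$\bar A(\tau g)\le\Big(\frac{1+\ln n}\tau+\tau^{d-1}\Big)A(g).$$
In both cases $\kappa_{\rm an}=O((\ln n)^{1-1/d})\,\kappa_{\rm id}$.

For large $n$, the lower bound is Theorem 4 below with $q=\sqrt n$. For bounded $n$, it follows from $P_{\rm an}\ge P_{\rm id}$. ∎

**Corollary 2.** *With suprema over $c\in\mathcal C_d$,*
$$\sup P_{\rm all}\asymp n,\qquad\sup P_{\rm an}\asymp\sup P_{\rm id}\asymp n^{(d-1)/(d+1)}.$$

*Proof.* By (7), $K(1)\le n$, with equality when $c$ is constant on $N$.

Put $\omega=n^{(d-1)/(d+1)}$. If $A(n)\le\omega A_*$, then $\kappa_{\rm an}\le\omega$. Otherwise, for $k_*\le j\le k$, (7) gives $A(j)\le j^{d-1}A_*$ and $A(k)\ge(k/n)^{d-1}\omega A_*$. So $\rho=A(j)/A(k)$ satisfies both $\rho\le(nj/k)^{d-1}/\omega$ and $\rho\le k/j$. It follows that $\rho^d\le n^{d-1}/\omega=\omega^d$, whence $K(k_*)\le\omega$. Also $\bar A(k_*)\le(1+\ln n)A_*$. Thus $\kappa_{\rm an}=O(\omega)$.

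For the lower bound, take $c(j)=\min(j,h)^d$ with $h=\lceil n^{2/(d+1)}\rceil$. Here $A_*=1$. If $g\le h$, then $K(g)\ge n/h\ge\omega/2$. If $g>h$, then $A(g)\ge h^d/n\ge\omega$. So $\kappa_{\rm id}\ge\omega/2$. ∎

## IV. Special Case: Start-Up Costs

Let $c(j)=1+(j/q)^d$ for $j\ge1$. This cost lies in $\mathcal C_d$. Its average is
$$A(j)=\frac1j+\frac{j^{d-1}}{q^d},$$
and we use this formula for all positive integers $j$. Put
$$\Lambda=\Gamma(d)^{1/d}(\ln q)^{1-1/d},\qquad\nu_q=q\Big(\frac{\ln q}{(d-1)\Gamma(d)}\Big)^{1/d}.$$
Let $G$ be geometric on $\{0,1,\dots\}$ with mean $\nu_q$, and define
$$F^*(j)=\mathbb E\,A(j+G).$$
This rule charges the expected Shapley share after $G$ further agents join the resource. It does not depend on $n$.

**Theorem 4.** *Fix $d>1$ and let $q\to\infty$. The following hold uniformly in $n\ge q\ln q$.*

*i) $P_{\rm all}\asymp q$ and $P_{\rm id}\asymp1$. Over symmetric games, the Shapley value, the marginal contribution rule and all nondecreasing $F$ have price of anarchy $\Omega(q)$.*

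*ii) $P_{\rm an}=(1+o(1))\Lambda$.*

*iii) The rule $F^*$ has price of anarchy $(1+o(1))\Lambda$ over the larger class of games in which each agent's action set is shared by at least $q$ agents.*

*Proof.* The function $1/y+y^{d-1}$ decreases up to $y_0=(d-1)^{-1/d}$ and increases afterwards. Let $\phi$ be its minimum, so that $qA_*\to\phi$. Substituting $\nu=yq(\ln q/\Gamma(d))^{1/d}$ gives
$$\Psi(\nu):=\frac{\ln q}\nu+\frac{\Gamma(d)\nu^{d-1}}{q^d}=\frac\Lambda q\Big(\frac1y+y^{d-1}\Big)\ge\frac{\phi\Lambda}q,\tag{11}$$
with equality at $\nu=\nu_q$.

**Part i).** Since $A$ decreases and then increases, $K(1)=A(1)/A_*\asymp q$ and $K(k_*)=1$. Theorems 2 and 3 give all the claims except those on the two classical rules.

Those rules are $F(j)=A(j)$ and $F(j)=c(j)-c(j-1)$. Both satisfy $F(1)=A(1)$ and $F(n)\le dA(n)$. In (1), the constraint $(n,0)$ gives $\lambda\ge1/d$. The constraint $(0,k_*)$ then gives $P\ge A(1)/(dA_*)=\Omega(q)$.

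**Lower bound in ii) and iii).** Consider an anonymous rule with price of anarchy $P$ over symmetric games. We may assume that $P\le2\Lambda$. Take $\nu$ as in Lemma 1.

Since $A(n)/A_*=\Omega((\ln q)^{d-1})$ and $d-1>1-1/d$, (8) excludes $\nu\ge n$ for large $q$. So (9) applies, with $g=\lfloor\nu\rfloor+1$, and gives
$$\max\Big\{\frac1g,\frac{g^{d-1}}{d\,q^d}\Big\}\le\bar A(g)=O(\Lambda/q).$$
Thus $\nu=\Omega(q/\Lambda)$ and $\nu=O(q(\ln q)^{1/d})$. In particular, $\ln\nu\sim\ln q$ and $\nu/n\to0$.

Fix $R>0$. Uniformly for $k\le R\nu$, (5) gives $w_k/w_{k+1}=1+(1+o(1))/\nu$, and hence $w_k=(1+o(1))e^{-k/\nu}/\nu$. Therefore
$$\sum_{k\le R\nu}\frac{w_k}k\sim\frac{\ln q}\nu,\qquad\sum_{k\le R\nu}w_kk^{d-1}\sim\nu^{d-1}\int_0^Rt^{d-1}e^{-t}\,dt.$$
Since $R$ is arbitrary, (4) and (11) yield
$$PA_*\ge\mathbb E\,A(Z)\ge(1-o(1))\Psi(\nu)\ge(1-o(1))\Lambda A_*.$$

**Upper bound in ii) and iii).** Write $F=F^*$ and $\nu=\nu_q$. Conditioning on whether $G=0$ gives
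$$\nu\big(F(j)-F(j+1)\big)=A(j)-F(j)\qquad(j\ge1).\tag{12}$$
Also $\mathbb E[1/(1+G)]=\ln(1+\nu)/\nu$ and $\mathbb E(1+G)^{d-1}\sim\Gamma(d)\nu^{d-1}$. So (11) gives $F(1)\sim\Lambda A_*$.

Group the agents by action set, into classes $s$ of sizes $n_s\ge q$. Let $a$ be an equilibrium and $b$ an allocation, with class loads $j_{rs}$ and $l_{rs}$. Applying the argument of (2) within class $s$ gives
$$\sum_rv_rj_{rs}F(j_r)\le\sum_rv_rl_{rs}\max\{F(j_r),F(j_r+1)\}.$$
With $b=a$, the same argument gives
$$\sum_rv_rj_{rs}\Big(1-\frac{j_{rs}}{n_s}\Big)\big(F(j_r)-F(j_r+1)\big)\le0.$$
Add $\nu$ times the second inequality to the first, sum over $s$, and use (12). The result is
$$\sum_{r:j_r\ge1}v_rj_r\big[\gamma_rA(j_r)+(1-\gamma_r)F(j_r)\big]\le\sum_rv_rl_r\max\{F(j_r),F(j_r+1)\},\tag{13}$$
where $\gamma_r=j_r^{-1}\sum_sj_{rs}(1-j_{rs}/n_s)$ lies in $[0,1]$ and is at least $1-j_r/q$.

Fix $\varepsilon\in(0,1/2)$. For large $q$, the bracket in (13) is at least $(1-\varepsilon)A(j_r)$:

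- If $j_r\le\varepsilon q$, then $\gamma_r\ge1-\varepsilon$.
- If $\varepsilon q<j_r<y_0q$, then $A(j_r)=O_\varepsilon(1/q)$, whereas $F(j_r)\ge q^{-d}\,\mathbb E(1+G)^{d-1}=\Omega(\Lambda/q)$.
- If $j_r\ge y_0q$, then $F(j_r)\ge A(j_r)$, because $A$ is increasing from there on.

So the left side of (13) is at least $(1-\varepsilon)C(a)$.

For the right side, choose $B_1=B_1(\varepsilon,d)$ such that $(x+y)^{d-1}\le(1+\varepsilon)x^{d-1}+B_1y^{d-1}$ for all $x,y\ge0$. Then, for $j\ge0$,
$$\max\{F(j),F(j+1)\}\le\mathbb E\frac1{1+G}+\frac{\mathbb E(1+G+j)^{d-1}}{q^d}\le(1+\varepsilon)F(1)+\frac{B_1j^{d-1}}{q^d}.$$
By Young's inequality, $B_1lj^{d-1}/q^d\le\varepsilon c(j)+B_2c(l)$ for some $B_2=B_2(\varepsilon,d)$. Since $l\le c(l)/A_*$, (13) becomes
$$(1-2\varepsilon)\,C(a)\le\Big((1+\varepsilon)\frac{F(1)}{A_*}+B_2\Big)C(b).$$
As $F(1)/A_*\sim\Lambda\to\infty$ and $\varepsilon$ is arbitrary, the proof is complete. ∎

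The restriction to pure equilibria, which is the setting of [1], is essential. Suppose that the actions are many single resources of unit value. Uniform randomization is then a mixed equilibrium under every rule. Its expected cost tends to $nc(1)$ as the number of resources grows, while the optimum is at most $\lceil n/k_*\rceil c(k_*)\le2nA_*$. The ratio is $\Omega(q)$. So no smoothness argument that extends to mixed equilibria could prove the improved upper bounds in Theorem 4.

## V. Conclusions

For nondecreasing costs of polynomial growth, we found the best pure price of anarchy on symmetric games up to factors depending on the growth exponent. For start-up costs, anonymous rules reduce the guarantee of [1] from order $q$ to order $(\ln q)^{1-1/d}$, and no further. Stable nonanonymous rules remove the remaining factor. Over the whole class, their largest advantage is of order $(\ln n)^{1-1/d}$.

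Our lower bounds use general set systems. We leave open whether they persist when the actions are the paths between two nodes of a network.

## Appendix

**Lemma 2.** *If $\theta\ge0$ satisfies (3), then some symmetric game has an equilibrium $a$ and an allocation $b$ with*
$$C(a)=\sum_{j,l}\theta(j,l)c(j),\qquad C(b)=\sum_{j,l}\theta(j,l)c(l).$$
*If only the first condition in (3) holds, the same is true for a game that need not be symmetric.*

*Proof.* Create a resource for each pair $(S,T)$ of subsets of $N$, with value
$$\theta(|S|,|T|)\Big/\Big[\binom n{|S|}\binom n{|T|}\Big].$$
Put $a_i=\{(S,T):i\in S\}$ and $b_i=\{(S,T):i\in T\}$. Give every agent the actions $a_1,\dots,a_n,b_1,\dots,b_n$. The system costs are as stated.

Values are invariant under separate permutations of $N$ in the two coordinates. So $J_i(a)-J_i(b_k,a_{-i})$ does not depend on $(i,k)$. By the identity in (2) and the first condition in (3), it is nonpositive.

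Likewise, $J_i(a)-J_i(a_k,a_{-i})$ is the same for all $i\ne k$ and vanishes for $i=k$. By the second condition, it is nonpositive. Thus $a$ is an equilibrium.

For the last claim, give agent $i$ only the actions $a_i$ and $b_i$. ∎

**Lemma 3.** *Let $c\in\mathcal C_d$ and $g\in N$. The function $H$ is nondecreasing and constant on $\{0,\dots,g\}$. Moreover:*

*(a) $H(y)\le(y/l)^{d-1}H(l)$ for $1\le l\le y$, and $H(y+1)\le H(y+g)\le2^{d-1}H(y)$ for $y\ge0$.*

*(b) $c(j)\le yH(y)$ for $0\le j\le n$ and $y\ge\max(j,g)$.*

*(c) $\beta\,l\,H(y)\le yH(y)+\beta^dM_g\,c(l)$ for $\beta\ge1$, $y\ge0$ and $0\le l\le n$.*

*Proof.* The first assertion is immediate from the definition.

(a) Let $k$ attain $H(y)$, and put $l'=\max(l,g)$. If $k\le l'$, then $H(y)=H(l)$. Otherwise $l'<k\le y$, and (7) gives
$$A(k)\le(k/l')^{d-1}A(l')\le(y/l)^{d-1}H(l).$$
The second claim follows from the first, since $y+g\le2\max(y,g)$ and $H(\max(y,g))=H(y)$.

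(b) With $k=\max(j,g)$, we have $c(j)\le kA(k)\le yH(y)$.

(c) This is immediate if $\beta l\le y$. Otherwise $l\ge1$, and $H(y)\le\beta^{d-1}H(l)$ by (a) and monotonicity. It remains to check that $H(l)\le M_gA(l)$. For $l\ge g$, this follows from the definition of $K(g)$. For $l<g$, we have $H(l)=A(g)\le M_gA_*$. ∎

**Lemma 4.** *Let $c\in\mathcal C_d$ and $j\in N$. If a random variable $Y\in\{0,\dots,n\}$ has $\mathbb EY\ge j/2$ and $\operatorname{Var}Y\le2(\mathbb EY)^2$, then $\mathbb E\,c(Y)\ge c(j)/(12\cdot4^d)$.*

*Proof.* The Paley–Zygmund inequality gives
$$\Pr\big(Y\ge\tfrac12\mathbb EY\big)\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge\frac1{12}.$$
On this event $Y\ge j/4$. Hence $c(Y)\ge4^{-d}c(j)$, by monotonicity if $Y\ge j$ and by the growth condition otherwise. ∎
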